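# Causal Q-Aggregation without a Validation Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lan and Syrgkanis showed that $M$ models of the conditional average treatment effect (CATE) can be ensembled with regret $\log(M)/n$ plus a second-order nuisance term, provided that $n$ observations are hidden from every model. Hiding data makes the models worse, and the fast rate is lost once this cost is counted. We prove the same oracle inequality, with leading constant one, for cross-fitted candidates that have used the entire sample. The underlying learners are arbitrary bounded black boxes, and no stability is assumed. We apply the result to subsampled learners, such as causal forests, with $N$ observations, subsample size $m$ and polynomially many candidates. Every hold-out procedure has worst-case regret at least of order $\sqrt{m\log M}/N$ against the best full-sample fit. We obtain the optimal order $\log(M)/N$ when $m\le N^{1-\epsilon}$, and lose at most a factor $N^\epsilon$ for any $m\le N/2$. The nuisance term remains doubly robust.

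## 1 Introduction

Personalized treatment decisions rest on estimates of
$$\tau_0(X)=\mathbb E[Y(1)-Y(0)\mid X].$$
Many learners are available, and the analyst must select or combine them without observing any individual effect. The main theorem of Lan and Syrgkanis (2024, Theorem 3) extends Q-aggregation (Dai et al., 2012; Lecué and Rigollet, 2014) to losses with estimated nuisance functions $\hat g$. For the doubly robust loss it gives
$$\|f_{\hat\theta}-\tau_0\|^2\le\min_j\|f_j-\tau_0\|^2+O\Big(\frac{\log(M/\delta)}{n}+\mathrm{Error}(\hat g)^2\Big).\tag{1}$$

Here $n$ is the size of a validation set that no candidate $f_j$ has seen. An analyst with $N$ observations would rather compete with the best learner trained on all $N$. Setting $n$ points aside inflates a learner's variance by a factor of about $1+n/N$. Balancing this loss against $\log(M)/n$ brings back the rate $\sqrt{\log(M)/N}$ that Q-aggregation was designed to avoid.

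**Contributions and prior work.** We remove the independence between the candidates and the data used to combine them.

1. Theorem 3 gives the oracle inequality of Lan and Syrgkanis, with priors and the same nuisance exponent, whenever each comparison of two candidates is a sum of $V$ terms that each ignore some $n$ observations. Different terms may ignore different observations. Their setting is the case $V=1$.
2. Corollaries 4 and 5 give (1) with the total sample size in place of $n$, for cross-fitted averages and for subsampled versions of arbitrary learners. The rate is optimal and is polynomially faster than that of any hold-out procedure (Theorem 1).
3. The main new tool is Theorem 2. It estimates the mean of a cross-fitted function as accurately, up to a constant, as if the function were independent of the data.

To our knowledge, earlier oracle inequalities with leading constant one and remainder $\log(M)/N$ against full-sample fits concern affine estimators, mainly in fixed-design regression (Leung and Barron, 2006; Dalalyan and Salmon, 2012; Bellec, 2018; Peng, 2026). Appendix A gives a fuller comparison. Our results are about rates. The constants are large, and we do not propose the procedure for practical use in its present form.

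## 2 Preliminaries

The sample $S=(Z_1,\dots,Z_N)$ is i.i.d. from $P$, and $Z$ contains the covariates $X$. The candidates $f_1,\dots,f_M$ and the nuisance estimate $\hat g$ may all depend on $S$. We can rerun the learners on any reordering of the sample. If they are randomized, we condition on their seeds.

**Model Selection with Nuisance Functions.** For a loss $\ell$ and true nuisance $g_0$, let $R(f)=P\ell(Z;f(X),g_0)$. We seek $\theta$ in the simplex $\Theta$ such that $f_\theta=\sum_j\theta_jf_j$ has small regret $R(f_\theta)-\min_jR(f_j)$.

For CATE estimation the loss is $(\hat Y(g)-f(X))^2$, where $\mathbb E[\hat Y(g_0)\mid X]=\tau_0(X)$. The regret of a function $f$ is then
$$\mathcal S(f)=\|f-\tau_0\|^2-\min_j\|f_j-\tau_0\|^2 .$$

**Cross-Fitted Rules.** A *rule* is a measurable map that sends a sample to a real function of $z$. It is *blind* to an index set $F\subseteq[N]$ if it does not depend on $(Z_i)_{i\in F}$. A rule $H$ is *$(V,n,B)$-cross-fitted* if we are given a representation
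$$H=h_1+\dots+h_V,$$
where each rule $h_v$ is bounded by $B$ and is blind to some fixed set of $n$ indices.

**Subsampled Learners.** Let $A_j$ be any symmetric map from $m$ observations to functions of $x$. For $J\subseteq[N]$ with $|J|\ge m$, put
$$f_j^J=\binom{|J|}{m}^{-1}\sum_{T\subseteq J,\ |T|=m}A_j(Z_T).$$
The full-sample fit is $f_j=f_j^{[N]}$. The causal forests analyzed by Wager and Athey (2018) have this form, with $m=N^\beta$ for some $\beta<1$.

**Notation.** The operator $P$ integrates over a fresh observation with the sample held fixed, and $\|h\|^2=Ph^2$. We write $\ell_{j,g}=\ell(Z;f_j(X),g)$. Constants such as $C_V$ depend only on their subscripts and may change from line to line. Throughout, $M\ge2$ and $\delta\in(0,1)$.

## 3 Hold-Out-Based Selection

A *hold-out procedure* fixes $n\in\{1,\dots,N-m\}$ and refits the subsampled learners on $N-n$ observations. It returns a convex combination of the refits, with weights computed from the refits and the other $n$ observations. The estimator of Lan and Syrgkanis is an example.

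The lower bounds below hold in randomized trials with known propensity $1/2$ and with outcomes and learners bounded by one. Nuisance error plays no part in them.

**Theorem 1 (Lower Bounds).** Let $m\le N/2$ and $\log M\le N$. There is an absolute constant $c>0$ such that the following hold.

(a) Every procedure has $\mathbb E\,\mathcal S\ge c\log(M)/N$ for some trial and some data-independent candidates.

(b) Every hold-out procedure has $\mathbb E\,\mathcal S\ge c\sqrt{m\log M}/N$ against the full-sample fits, for some trial and some subsampled learners.

(c) There are two learners, trained on all $N$ observations, against which every procedure has $\mathcal S\ge1/2$ with probability at least $1/8$ in some trial.

Part (a) is the classical aggregation bound (Tsybakov, 2003). Part (b) shows that no choice of split attains it when $m\gg\log M$. Part (c) shows that some restriction on how the candidates use the data is necessary.

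## 4 Q-Aggregation with Cross-Fitted Candidates

A fast rate requires estimating $R(f_j)-R(f_k)$ with error proportional to $\|f_j-f_k\|$. For $H=\sum_vh_v$, cross-validation estimates each $Ph_v$ on the data to which $h_v$ is blind. Its error scales with $\max_v\|h_v\|$, which far exceeds $\|H\|$ when the summands nearly cancel. The next result removes this defect.

**Theorem 2 (Validation without Held-Out Data).** Let $H$ be $(V,n,B)$-cross-fitted and let $y\ge1$. There is a randomized estimate $\hat H$ such that, with probability at least $1-e^{-y}$,
$$|\hat H-PH|\le C_V\Big(\|H\|\sqrt{\frac yn}+\frac{By}{n}\Big).$$
It evaluates the summands of $H$ on at most $e^{C_Vy}$ permutations of the sample.

To see the idea, let $H=h_1(S_1)+h_2(S_2)$ for two halves $S_1,S_2$. Independent summands can nearly cancel only at values that each of them takes fairly often. So among many random half-samples $S'$, one has $h_1(S')$ within $O(\|H\|)$ of $h_1(S_1)$. Then
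$$H=[h_1(S_1)-h_1(S')]+[h_1(S')+h_2(S_2)].$$
Both brackets have norm $O(\|H\|)$, and each is blind to about a quarter of the data.

We now define the ensemble. Fix a prior $\pi$ with positive entries and put $\kappa_j=\log(1/\pi_j)$. For $j<k$, apply Theorem 2 with $y=\kappa_j+\kappa_k+\log(2/\delta)$ to the two rules
$$\ell_{j,\hat g}-\ell_{k,\hat g}\qquad\text{and}\qquad(f_j-f_k)^2.\tag{2}$$
Call the estimates $\hat c_{jk}$ and $\hat d_{jk}$. Extend $\hat c$ antisymmetrically and $\hat d$ symmetrically, with zero diagonals, and set
$$Q_{jk}=\hat c_{jk}+\frac\sigma8\hat d_{jk}+\frac\beta n(\kappa_j-\kappa_k).$$
Let $\hat\theta\in\Theta$ satisfy
$$\sum_j\hat\theta_jQ_{jk}\le\sum_{i,j}\hat\theta_i\hat\theta_jQ_{ij}\qquad\text{for every }k.\tag{3}$$
Such a point exists because every finite symmetric two-player game has a symmetric equilibrium (Nash, 1951). For the square loss and an ordinary validation set, (3) is the first-order condition of Q-aggregation with $\nu=3/4$.

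**Theorem 3 (Main Theorem).** Assume that the rules (2) are $(V,n,B)$-cross-fitted for every $j<k$. Assume also that, almost surely:

1. $|f_j|\le b$ for all $j$, and $\ell(Z;\cdot,\hat g)$ is $L$-Lipschitz on $[-b,b]$.
2. $R$ is $\sigma$-strongly convex in $\|\cdot\|$ on the convex hull of the candidates.
3. For some $\gamma\in[0,1]$ and all $j\ne k$,
$$\big|P(\ell_{j,g_0}-\ell_{k,g_0})-P(\ell_{j,\hat g}-\ell_{k,\hat g})\big|\le\mathrm{Error}(\hat g)\,\|f_j-f_k\|^\gamma .$$

Let $\Lambda=L^2/\sigma+\sigma b^2+(1+\sigma)B$ and $\beta\ge C_V\Lambda$. Then, with probability at least $1-\delta$,
$$R(f_{\hat\theta})\le\min_k\Big\{R(f_k)+\frac{2\beta}{n}\log\frac1{\pi_k}\Big\}+C_V\Lambda\frac{\log(2/\delta)}{n}+2\Big(\frac{16}{\sigma}\Big)^{\frac{\gamma}{2-\gamma}}\mathrm{Error}(\hat g)^{\frac2{2-\gamma}}.$$

If the candidates and $\hat g$ are all blind to one validation set, then $V=1$, and we recover the bound of Lan and Syrgkanis up to constants. Condition 3 is their nuisance condition, required here only at the vertices of the simplex. With a uniform prior, $\beta$ does not enter the procedure.

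**Remark 1 (Computational Considerations).** With a uniform prior, the number of refits is polynomial in $M/\delta$ for fixed $V$. The degree of the polynomial and the constant $C_V$ given by our proof are doubly exponential in $V$. For $V>1$ the procedure depends on $\delta$.

### 4.1 Square Losses with Nuisance Functions

For square losses, the cross-fitting assumption can be read off from the training sets. Let
$$\mathrm{Bias}(X;\hat g)=\mathbb E[\hat Y(\hat g)-\hat Y(g_0)\mid X],$$
with $\hat g$ held fixed.

**Corollary 4 (Cross-Fitted Learners).** Let $f_j=\sum_{t=1}^Kf_{j,t}$, where $f_{j,t}$ is an arbitrary function of the observations in a fixed index set $J_t$. Let $\hat g$ be trained on a fixed set $J_0$. Suppose that $J_0\cup J_t\cup J_{t'}$ omits at least $n$ indices for all $t,t'$, and that $\hat Y(\hat g)$ and all $f_{j,t}$ are bounded by $U$. With a uniform prior, with probability at least $1-\delta$,
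$$\|f_{\hat\theta}-\tau_0\|^2\le\min_j\|f_j-\tau_0\|^2+C_KU^2\frac{\log(M/\delta)}{n}+64\,\|\mathrm{Bias}(\cdot\,;\hat g)\|^2 .$$

For example, split the data into $K\ge3$ equal folds, run each learner on every fold, and average its $K$ fits. Train $\hat g$ on half of each fold. Every candidate then uses every observation, and $n=\lfloor N/(2K)\rfloor$ is admissible. The benchmark is the risk of the average, whose variance is $1/K$ times that of one fit.

**Remark 2 (Leave-One-Fold-Out Averages).** If each fit uses all folds but one, two fits together use all the data. Corollary 4 then still holds, provided that each $J_0\cup J_t$ omits $n$ indices and that $n$ further unlabeled covariates are available. Apply Theorem 2 only to $\hat Y(\hat g)(f_j-f_k)$, and estimate $P(f_j^2-f_k^2)$ and $P(f_j-f_k)^2$ by unlabeled sample means. Bernstein's inequality gives these means the accuracy of Theorem 2, which is all that the proof uses.

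## 5 Doubly Robust Q-Aggregation of Subsampled Learners

Suppose that the treatment $D$ is unconfounded given covariates $W\supseteq X$. Let $p_0$ be the propensity, $\mu_0(D,W)=\mathbb E[Y\mid D,W]$ and $a_0=(D-p_0)/(p_0(1-p_0))$. For $g=(\mu,a)$, the doubly robust label is
$$\hat Y(g)=\mu(1,W)-\mu(0,W)+a(D,W)\,(Y-\mu(D,W)).$$
It satisfies the mixed bias identity
$$|\mathrm{Bias}(X;\hat g)|=\big|\mathbb E[(\hat a-a_0)(\hat\mu-\mu_0)\mid X]\big|.$$

**Corollary 5 (Main Corollary).** Fix $\epsilon\in(0,1)$ and suppose that $M/\delta\le N^{1/\epsilon}$. Let $f_1,\dots,f_M$ be the full-sample fits of arbitrary subsampled learners with $m\le N/2$. Let $\hat g$ be trained on the first half of the same sample. Suppose that $\tau_0$, $\hat Y(\hat g)$ and all $A_j$ are bounded by $U$. Then there are weights $\hat\theta\in\Theta$, computed with no further data, such that with probability at least $1-\delta$,
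$$\|f_{\hat\theta}-\tau_0\|^2\le\min_j\|f_j-\tau_0\|^2+C_\epsilon U^2\,\frac{\log(M/\delta)}{N}\max\Big\{1,\frac{m}{N^{1-\epsilon}}\Big\}+64\,\|\mathrm{Bias}(\cdot\,;\hat g)\|^2 .$$
The last term is at most $64\|\hat a-a_0\|_{L^4}^2\|\hat\mu-\mu_0\|_{L^4}^2$.

The ensemble and the benchmark both consist of fits to all $N$ observations. For $m\le N^{1-\epsilon}$, the rate matches Theorem 1(a) and improves on every hold-out procedure by a factor of order $\sqrt{m/\log M}$. For $m=N/2$, it is $N^{-1+\epsilon}$ against $N^{-1/2}$, up to logarithms. We do not know whether the factor $N^\epsilon$ can be removed in that case.

**Remark 3 (CATE with Instruments).** The displayed inequality uses only boundedness and $\mathbb E[\hat Y(g_0)\mid X]=\tau_0(X)$. It therefore also applies to the instrumental-variable label of Lan and Syrgkanis (2024, Section 6), with their product formula for the bias.

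# Appendix

## A Detailed Comparison with Prior Works

**Fixed dictionaries.** The optimal inequalities of Audibert (2007), Lecué and Rigollet (2014) and Høgsgaard et al. (2026a,b) treat the candidates as fixed. Lan and Syrgkanis (2024, Theorem 6) let the nuisance estimate share data with the weights, but their candidates remain independent of those data. Wintenberger (2017) allows online learners and competes with their risk averaged over training sizes.

**Cross-validation.** The oracle inequalities of van der Laan and Dudoit (2003), Lecué and Mitchell (2012) and Maillard et al. (2021) use the risk of a fit on a training fold as the benchmark. Our benchmark is the risk of the averaged or full-sample fit, so it includes the variance reduction that comes from using all the data.

**Aggregation without splitting.** The results on affine estimators cited in Section 1 rely on linearity in the response and on unbiased risk estimates. For nonlinear Lipschitz estimators in the Gaussian sequence model, Bellec and Zhang (2021) obtain selection bounds with a polynomially larger remainder. Our base learners need not be continuous, and the design and noise laws are unknown. Soloff et al. (2024) show that bagging makes any bounded learner stable. Lemma 8 is a higher-order statement in the same spirit.

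**Borrowed ideas.** Building an estimator from pairwise comparisons goes back to Le Cam and Birgé (see Birgé, 2006). The use of the ensemble's internal variance to absorb noise is that of Q-aggregation. Lemma 6 starts from the standard box inequality (see Gowers, 2007). Lemma 8 is a jackknife extrapolation, analyzed through the Hoeffding decomposition.

## B Proofs for Hold-Out-Based Selection

We use the Hoeffding decomposition of a subsampled learner (see Efron and Stein, 1981), applied at each $x$:
$$f^J=\sum_{l=0}^m\frac{\binom ml}{\binom{|J|}{l}}\sum_{T\subseteq J,\ |T|=l}\psi_l(Z_T),\qquad\sum_{l=0}^m\binom ml\,\mathbb E\|\psi_l\|^2=\mathbb E\|A\|^2.\tag{4}$$
Terms with different $T$ are orthogonal in expectation, and $\psi_1(z)=\mathbb E A(z,Z_2,\dots,Z_m)-\mathbb EA$.

**Proof of Theorem 1.** Let $D$ be an independent fair coin, and let $Y(1)=-Y(0)=\xi/2$ with $\xi\in\{\pm1\}$. Then $\tau_0=\mathbb E[\xi\mid X]$. With the true propensity and $\hat\mu=0$, the doubly robust label equals $\xi$ and has no bias.

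(a) We prove the bound for any number $n$ of observations. Let $X$ be uniform on $d=\lfloor\log_2M\rfloor$ points, and put $u^2=\min\{1,d/n\}/8$. Take as candidates all functions with values $\pm u$, repeated if necessary, and let $\tau_0$ be uniform among them.

Flipping one sign of $\tau_0$ changes the law of the sample by Kullback–Leibler divergence at most $4nu^2/d\le1/2$, and so by total variation at most $1/2$. Any estimate therefore has the wrong sign at each point with probability at least $1/4$. Hence
$$\mathbb E\,\mathcal S\ge u^2/4=\min\{1,d/n\}/32.\tag{5}$$
Taking $n=N$ proves (a).

(b) With data-independent candidates, a hold-out procedure uses only $n$ observations, so (5) applies.

For a second instance, let $X$ be uniform on $m$ points and let $\xi$ be an independent fair sign. Let all $M$ learners equal the one that returns the average label at each point, and zero where there is no observation. Then
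$$\psi_1(x,\xi)=\xi\,\mathbf 1\{\cdot=x\}\;\mathbb E\big[(1+\mathrm{Bin}(m-1,1/m))^{-1}\big].$$
Jensen's inequality gives $\mathbb E\|\psi_1\|^2\ge1/(4m)$. By (4),
$$\mathbb E\|f^J\|^2=\sum_l\binom ml^2\binom{|J|}l^{-1}\mathbb E\|\psi_l\|^2,$$
and each term is nonincreasing in $|J|$. Since $\tau_0=0$,
$$\mathbb E\,\mathcal S\ge\frac m4\Big(\frac1{N-n}-\frac1N\Big)\ge\frac{mn}{4N^2}.$$
The larger of this bound and (5) is at least $c\sqrt{m\log M}/N$.

(c) Let $X$ and $w$ be uniform on $\mathbb F_2^{N+1}$, and let $\xi=\tau_0(X)=(-1)^{\langle w,X\rangle}$. Learner $j\in\{0,1\}$ returns the parity function that fits the data and has $w_{N+1}=j$, if there is exactly one, and returns zero otherwise.

The first $N$ coordinates of $X_1,\dots,X_N$ form an invertible matrix with probability $\prod_{i=1}^N(1-2^{-i})>1/4$. On this event, given the data, $\tau_0$ is uniform on the two candidates. They are at squared distance $2$, so any estimate is at squared distance at least $1/2$ from one of them. Averaging over $w$ gives the claim. ∎

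## C Proof of Main Theorem

### C.1 A Resampling Lemma

For vectors $\zeta,\zeta'$ with $q$ coordinates and $A\subseteq[q]$, let $(\zeta,\zeta')^A$ be the *hybrid* that takes the coordinates in $A$ from $\zeta'$ and the others from $\zeta$.

**Lemma 6.** Let $\zeta=(\zeta_1,\dots,\zeta_q)$ have independent coordinates, and let $\zeta^1,\dots,\zeta^{r}$ be independent copies of it. Let $\Psi$ be a real measurable function, $\eta\in(0,1)$ and $k=2^q$. If $r\ge k(2/\eta)^k$, then with probability at least $1-\eta$ some $i\le r$ satisfies
$$\Psi\big((\zeta,\zeta^i)^A\big)\le\Psi(\zeta)\qquad\text{for all }A\subseteq[q].$$

*Proof.* Let $p(\zeta)$ be the conditional probability that $i=1$ has this property. Put $t=(\eta/2)^{k-1}/k$, $E=\{p\le t\}$ and $u=\Pr(\zeta\in E)$.

Let $u_v$ be the probability that $(\zeta,\zeta^1)^A\in E$ for all $A\subseteq[v]$, so that $u_0=u$. Condition on everything except $\zeta_{v+1}$ and $\zeta^1_{v+1}$. The event defining $u_{v+1}$ is then the intersection of two independent, equally likely events, one of which defines $u_v$. By Jensen's inequality $u_{v+1}\ge u_v^2$, and hence $u_q\ge u^k$.

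Exchanging $\zeta_v$ and $\zeta_v^1$ for all $v$ in a set preserves the joint law. These exchanges permute the $k$ hybrids transitively, and some hybrid maximizes $\Psi$. Therefore
$$u_q\le k\,\mathbb E[\mathbf 1_E(\zeta)\,p(\zeta)]\le kut .$$
The two bounds give $u\le\eta/2$. Outside $E$, all $r$ copies fail with probability at most $(1-t)^r\le1/(rt)\le\eta/2$. ∎

### C.2 Proof of Theorem 2

Call $(\hat H,\hat w)$ a *$(C,y,s,B)$-certificate* for a rule $H$ if, with probability at least $1-e^{-y}$,
$$|\hat H-PH|\le\hat w\le C\Big(\|H\|\sqrt{\frac ys}+\frac{By}s\Big).$$
Both $\hat H$ and $\hat w$ must be computed from the sample and independent randomness.

**The blind case.** Suppose that $|H|\le B$ and that $H$ is blind to a set $F$ of at least $s$ indices. Let $P_F$ be the empirical mean over $F$. Condition on the other observations and apply Bernstein's inequality to $H$ and $H^2$. For $y\ge1$, with probability at least $1-e^{-y}$,
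$$|P_FH-PH|\le C\Big(\|H\|\sqrt{\frac ys}+\frac{By}s\Big),\qquad\big|(P_FH^2)^{1/2}-\|H\|\big|\le CB\sqrt{\frac ys}.$$
So $\hat H=P_FH$ and $\hat w=C'\big(\sqrt{yP_FH^2/s}+By/s\big)$ form a certificate with an absolute constant.

The general case follows by removing one interaction between folds at a time.

**Lemma 7.** Let $F_1,\dots,F_V$ be disjoint index sets, each of size at least $s>0$. Let $\mathcal I$ be a nonempty family of proper subsets of $[V]$, closed under taking subsets. Suppose that $H=\sum_{I\in\mathcal I}h_I$, where $|h_I|\le B$ and $h_I$ is blind to $F_v$ for every $v\notin I$. Then $H$ has a $(C,y,s,B)$-certificate for every $y\ge1$, where $C$ depends only on $V$ and $|\mathcal I|$.

*Proof.* We use induction on $|\mathcal I|$. If $\mathcal I=\{\emptyset\}$, we are in the blind case. If $s<C_0y$, for a constant $C_0=C_0(V)$ fixed in Step 3, then $(0,2^VB)$ is a certificate. So assume that $|\mathcal I|>1$ and $s\ge C_0y$.

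Choose a maximal $I\in\mathcal I$ and an index $w\in[V]\setminus I$. Put $q=|I|\ge1$ and $s_1=\lfloor s/V\rfloor$. Since $q+1\le V$, we can choose disjoint subsets $E_0$ and $E_v$ $(v\in I)$ of $F_w$, each of size $s_1$. For $v\in I$, choose $F'_v\subseteq F_v$ of size $s_1$ and pair its indices with those of $E_v$.

Let $x=(x_v)_{v\in I}$, with $x_v\in\{0,1\}^{F'_v}$. Write $S^x$ for the sample in which each index marked $1$ has exchanged its observation with its partner. Let $x_A$ equal $x_v$ for $v\in A$ and zero for $v\notin A$. Define the rules
$$G_x(S)=\sum_{A\subseteq I}(-1)^{|A|}h_I(S^{x_A}),\qquad H_x=H-G_x .$$

*Step 1: both pieces are simpler than $H$.* The rule $G_x$ is bounded by $2^qB$ and is blind to $E_0$. For $H_x$, define new folds by
$$\tilde F_v=\{i\in F'_v:x_{v,i}=1\}\ \ (v\in I),\qquad\tilde F_w=E_0,\qquad\tilde F_v=F_v\ \text{ otherwise}.$$
Consider the rule $S\mapsto h_I(S^{x_A})$. It is blind to $\tilde F_v$ for $v\notin I$. It is also blind to $\tilde F_v$ for $v\in A$, because those observations are moved into $F_w$, to which $h_I$ is blind.

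For $A\ne\emptyset$, this rule can therefore be absorbed, with its sign, into the summand indexed by $I\setminus A$. The term $A=\emptyset$ cancels $h_I$. Since $\tilde F_v\subseteq F_v$, the other summands keep their blindness. Thus $H_x$ satisfies the hypotheses of the lemma with folds $\tilde F_v$, family $\mathcal I\setminus\{I\}$ and bound $2B$.

*Step 2: some random $x$ makes both pieces small.* Put
$$\eta=e^{-y}/4,\qquad k=2^q,\qquad r_1=\lceil k(2/\eta)^k\rceil,\qquad r=\lceil k(2r_1/\eta)^k\rceil .$$
Then $\log r\le C_Vy$. The procedure draws independent uniform $x^1,\dots,x^r$. We claim that, with probability at least $1-2\eta$,
$$\min_{i\le r}\|G_{x^i}\|\le4^q\|H\|.\tag{6}$$

For the analysis only, let $\Gamma=(\Gamma_v)_{v\in I}$ consist of fresh observations for the positions $F'_v$. Let $S[A\leftarrow\Gamma]$ be $S$ with the observations in $F'_v$ replaced by $\Gamma_v$ for $v\in A$. Define
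$$\Phi_\Gamma(S)=\sum_{A\subseteq I}(-1)^{|A|}H(S[A\leftarrow\Gamma])=\sum_{A\subseteq I}(-1)^{|A|}h_I(S[A\leftarrow\Gamma]).\tag{7}$$
The second equality holds because $I$ is maximal. Every other summand of $H$ is blind to some $F_v$ with $v\in I$, so its alternating sum vanishes.

Draw $r_1$ independent copies of $\Gamma$. Apply Lemma 6 to $\|H\|$ as a function of the blocks $(Z_{F'_v})_{v\in I}$, conditionally on the other observations. With probability at least $1-\eta$, one of the copies satisfies
$$\|\Phi_\Gamma(S)\|\le2^q\|H(S)\|.\tag{8}$$

Next fix $\Gamma$, and let $x^0$ be one more uniform draw. Since $S$ is i.i.d., the tuple $(S,x^1,\dots,x^r)$ has the same law as $(S^{x^0},x^0\oplus x^1,\dots,x^0\oplus x^r)$, where $\oplus$ is addition modulo two. Under this substitution, $S^{x^i_A}$ becomes $S^{(x^0,x^i)^A}$. Apply Lemma 6, conditionally on $S$, to $\Psi(x)=\|\Phi_\Gamma(S^x)\|$. It follows that, with probability at least $1-\eta/r_1$, some $i\le r$ satisfies
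$$\|\Phi_\Gamma(S^{x^i_A})\|\le\|\Phi_\Gamma(S)\|\qquad\text{for all }A\subseteq I.\tag{9}$$
By a union bound, each of the $r_1$ copies of $\Gamma$ has such an index $i$, with probability at least $1-\eta$.

By (7), $\Phi_\Gamma-h_I$ is a sum of rules, each blind to $F'_v\cup E_v$ for some $v\in I$. Such a rule is unchanged by the exchanges $x_v$, so its alternating sum over $A$ vanishes. Hence
$$G_x(S)=\sum_{A\subseteq I}(-1)^{|A|}\Phi_\Gamma(S^{x_A})$$
for every $x$ and $\Gamma$. Combining this identity with (8) and (9) proves (6).

*Step 3: selection.* By Hoeffding's inequality, all the folds $\tilde F_v$ for all $r$ draws have size at least $s_1/4$, except with probability $qre^{-s_1/8}$. Choose $C_0$ so that this is at most $\eta$ and $s_1\ge s/(2V)$. If some fold is too small, return $(0,2^VB)$.

Otherwise condition on the draws, which are independent of $S$, and put $y'=y+\log(8r)\le C_Vy$. For each $i$, form a certificate at level $y'$ for $G_{x^i}$ by the blind case, and one for $H_{x^i}$ by induction. All $2r$ certificates are valid except with probability $2re^{-y'}=\eta$.

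Choose the $i$ for which the sum of the two widths is smallest. Return that sum as $\hat w$, and the sum of the two estimates as $\hat H$. Since $H=G_{x^i}+H_{x^i}$ for every $i$, we have $|\hat H-PH|\le\hat w$.

For the index in (6), both pieces have norm at most $(1+4^q)\|H\|$. Their widths therefore sum to at most $C(\|H\|\sqrt{y/s}+By/s)$, and $\hat w$ is no larger. The total failure probability is at most $4\eta=e^{-y}$. ∎

To deduce Theorem 2, first suppose that $n<V$. Then $\hat H=0$ suffices. Otherwise, choose disjoint subsets $F_v$ of size $s=\lfloor n/V\rfloor\ge n/(2V)$ from the $V$ blind sets, one after another. Apply Lemma 7 with $\mathcal I$ the family of all proper subsets of $[V]$, with $h_{[V]\setminus\{v\}}=h_v$ and the other summands zero.

The recursion has depth less than $2^V$. Each level multiplies the number of evaluations by at most $e^{C_Vy}$, and every evaluation is on a permutation of $S$. ∎

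### C.3 Putting It All Together

Write $R_j=R(f_j)$ and $d_{jk}=\|f_j-f_k\|^2$. The two rules in (2) have norms at most $L\sqrt{d_{jk}}$ and $2b\sqrt{d_{jk}}$. All applications of Theorem 2 succeed except with probability $\sum_{j<k}\pi_j\pi_k\delta\le\delta$.

On that event, the AM-GM inequality gives, with $\lambda=C_V\Lambda/n$,
$$\big|\hat c_{jk}-P(\ell_{j,\hat g}-\ell_{k,\hat g})\big|+\frac\sigma8|\hat d_{jk}-d_{jk}|\le\frac\sigma{16}d_{jk}+\lambda\Big(\kappa_j+\kappa_k+\log\frac2\delta\Big).$$
For the nuisance term, we have
$$\mathrm{Error}(\hat g)\,d_{jk}^{\gamma/2}\le\frac\sigma{16}d_{jk}+\mathcal A,\qquad\mathcal A=\Big(\frac{16}\sigma\Big)^{\frac\gamma{2-\gamma}}\mathrm{Error}(\hat g)^{\frac2{2-\gamma}}.$$
Indeed, if the left side exceeds $\sigma d_{jk}/16$, then $d_{jk}^{1-\gamma/2}\le16\,\mathrm{Error}(\hat g)/\sigma$, and so the left side is at most $\mathcal A$.

Put $\alpha=\lambda\log(2/\delta)+\mathcal A$. Combining the two bounds with Condition 3 gives, for all $j,k$,
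$$-\lambda(\kappa_j+\kappa_k)-\alpha\ \le\ Q_{jk}-(R_j-R_k)-\frac\beta n(\kappa_j-\kappa_k)\ \le\ \frac\sigma4d_{jk}+\lambda(\kappa_j+\kappa_k)+\alpha .$$
Use the lower bound on the left side of (3) and the upper bound on the right side, where the antisymmetric terms sum to zero. With $\bar\kappa=\sum_j\hat\theta_j\kappa_j$, we obtain for every $k$
$$\sum_j\hat\theta_jR_j-\frac\sigma4\sum_{i,j}\hat\theta_i\hat\theta_jd_{ij}\le R_k+\Big(3\lambda-\frac\beta n\Big)\bar\kappa+\Big(\lambda+\frac\beta n\Big)\kappa_k+2\alpha .$$
Strong convexity gives
$$R(f_{\hat\theta})\le\sum_j\hat\theta_jR_j-\frac\sigma2\sum_j\hat\theta_j\|f_j-f_{\hat\theta}\|^2=\sum_j\hat\theta_jR_j-\frac\sigma4\sum_{i,j}\hat\theta_i\hat\theta_jd_{ij}.$$
For $\beta\ge3n\lambda$, we conclude that $R(f_{\hat\theta})\le R_k+2\beta\kappa_k/n+2\alpha$ for every $k$. This proves Theorem 3. ∎

## D Proof of Corollaries for Square Losses

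**Proof of Corollary 4.** We have
$$\ell_{j,\hat g}-\ell_{k,\hat g}=\sum_{t,t'}(f_{j,t}f_{j,t'}-f_{k,t}f_{k,t'})-2\sum_t\hat Y(\hat g)(f_{j,t}-f_{k,t}).$$
Expanding $(f_j-f_k)^2$ in the same way shows that both rules in (2) are $(K^2+K,\,n,\,4U^2)$-cross-fitted. Conditions 1 and 2 hold with $b=KU$, $L=2(K+1)U$ and $\sigma=2$.

The left side of Condition 3 equals $2|P[\mathrm{Bias}(X;\hat g)(f_j-f_k)]|$. By Cauchy–Schwarz, the condition holds with $\gamma=1$ and $\mathrm{Error}(\hat g)=2\|\mathrm{Bias}(\cdot\,;\hat g)\|$. Finally, $R(f)-\|f-\tau_0\|^2$ does not depend on $f$, so Theorem 3 gives the claim. ∎

### D.1 Subsampled Learners Are Nearly Cross-Fitted

**Lemma 8.** Let $f$ be the full-sample fit of a subsampled learner bounded by $U$, with $m\le N/2$. Let $F_1,\dots,F_{2q+1}$ be disjoint blocks of $n\ge1$ indices each, with $(2q+1)n\le N/8$. There are rules $f_I$, indexed by $I\subseteq[2q+1]$ with $|I|\le q$ and computable from the learner, such that $|f_I|\le2^qU$, each $f_I$ is blind to $F_v$ for $v\notin I$, and
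$$\mathbb E\Big\|f-\sum_{|I|\le q}f_I\Big\|^2\le C_qU^2\Big(\frac{mn}{N^2}\Big)^{q+1}.$$

*Proof.* Put $\varphi(J)=\binom{|J|}q\binom Nq^{-1}f^J$. Let $\rho_v$ be the operator that deletes a block: $(\rho_v\varphi)(J)=\varphi(J\setminus F_v)$. For every $I\subseteq[2q+1]$, define
$$f_I=\Big(\prod_{v\in I}(1-\rho_v)\prod_{v\notin I}\rho_v\Big)\varphi\,([N]).$$
This rule is bounded by $2^{|I|}U$ and is blind to the blocks outside $I$. Expanding $\prod_v(\rho_v+(1-\rho_v))=1$ shows that $\sum_If_I=f$. It remains to bound $\mathbb E\|f_I\|^2$ for $|I|>q$.

*Low orders vanish.* The part of (4) with $l\le q$ is the average of a fixed kernel over the $q$-subsets of $J$. Its contribution to $\varphi(J)$ is therefore a sum over the $q$-subsets of $J$, with coefficients that do not depend on $J$. Each $q$-subset misses some block $F_v$ with $v\in I$, so $1-\rho_v$ annihilates its term.

*High orders are small.* Let $q<l\le m$ and $|T|=l$. If $J$ is obtained by deleting $a$ blocks, the coefficient of $\psi_l(Z_T)$ in $\varphi(J)$ is
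$$\frac{\binom ml}{\binom Nl}\,\mathbf 1\{T\subseteq J\}\,\omega_l(a),\qquad\omega_l(a)=\prod_{i=q}^{l-1}\Big(1-\frac{an}{N-i}\Big)^{-1}.$$
For real $a\in[0,2q+1]$ we have $an/(N-i)\le1/4$. Leibniz's rule then gives
$$|\omega_l^{(d)}(a)|\le(4/3)^l\,\big(3(l+d)n/N\big)^d .$$

If $T$ meets a block outside $I$, its coefficient in $f_I$ is zero. Otherwise, suppose that $T$ meets exactly $t$ blocks. Its coefficient is then, up to sign, $\binom ml/\binom Nl$ times a finite difference $\Delta_T$ of $\omega_l$ of order $|I|-t$. Hence
$$|\Delta_T|\le C_q(4/3)^l\,(ln/N)^{|I|-t}.$$
Set $\Delta_T=0$ in the first case.

A uniformly random $l$-subset meets $t$ given blocks with probability at most $(ln/N)^t$, by a union bound over one index from each block. So the average of $\Delta_T^2$ over $T$ is at most
$$C_q(16/9)^l\sum_{t=0}^{|I|}(ln/N)^{2|I|-t}\le C_q(16/9)^l\,l^{4q+2}(n/N)^{q+1}.$$
By orthogonality, the identity in (4), and $\binom ml/\binom Nl\le(m/N)^l$,
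$$\mathbb E\|f_I\|^2\le C_qU^2\Big(\frac nN\Big)^{q+1}\max_{l>q}\ l^{4q+2}\Big(\frac{16m}{9N}\Big)^l .$$
Since $16m/(9N)\le8/9$, the maximum is at most $C_q(m/N)^{q+1}$. ∎

### D.2 Proof of Corollary 5

Set
$$q=\Big\lceil\frac{2+1/\epsilon}{\epsilon}\Big\rceil,\qquad n=\Big\lfloor\frac{\min\{N,\,N^{2-\epsilon}/m\}}{8(2q+1)}\Big\rfloor .$$
If $n=0$, then $N\le C_\epsilon$, and the claim holds because the regret is at most $4U^2$. Otherwise, choose the $2q+1$ blocks of Lemma 8 in the second half of the sample. Let $\tilde f_j=\sum_{|I|\le q}f_{j,I}$.

Any two summands, together with $\hat g$, are blind to at least one common block. Apply Corollary 4 to $\tilde f_1,\dots,\tilde f_M$ at level $\delta/2$. With probability at least $1-\delta/2$, the resulting weights satisfy
$$\|\tilde f_{\hat\theta}-\tau_0\|^2\le\min_j\|\tilde f_j-\tau_0\|^2+C_\epsilon U^2\frac{\log(M/\delta)}n+64\|\mathrm{Bias}(\cdot\,;\hat g)\|^2.\tag{10}$$

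Since $mn/N^2\le N^{-\epsilon}$, Lemma 8 gives
$$\mathbb E\|f_j-\tilde f_j\|^2\le C_\epsilon U^2N^{-2-1/\epsilon}\le C_\epsilon U^2\frac{\delta}{MN^2}.$$
By Markov's inequality and a union bound, $\max_j\|f_j-\tilde f_j\|\le C_\epsilon U/N$ with probability at least $1-\delta/2$. All functions involved are bounded by $C_\epsilon U$. So on this event, replacing $\tilde f_\theta$ by $f_\theta$ changes the squared distance to $\tau_0$ by at most $C_\epsilon U^2/N$, for every $\theta\in\Theta$.

Make this replacement on both sides of (10), and use $1/n\le C_\epsilon\max\{1/N,\,m/N^{2-\epsilon}\}$. This proves the oracle inequality. The $L^4$ bound follows from the mixed bias identity, Jensen's inequality and Cauchy–Schwarz. ∎
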